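# Expressivity of Dissipative Quantum Neural Networks: The Optimal Depth at Every Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dissipative quantum neural network (DQNN) discards each layer of qubits once the next is prepared, so its memory cost is set by its width. We ask how deep a DQNN of a given width must be to realize every channel on $n$ qubits, and we answer this up to absolute constants. At width $n+s$ with $s\ge1$, the depth necessary and sufficient for all channels of Kraus rank $K$ is $\Theta(1+K/(s4^s))$. The lower bound exceeds the parameter-counting bound by a factor $(n+s)/s$, so the narrowest universal networks are necessarily overparameterized. At width $n$ no depth suffices: an explicit channel stays at a constant diamond distance, independent of $n$, from every such network. The least universal width is therefore $n+1$. With two hidden layers it is $2n-\frac12\log_2n+O(1)$.

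---

*Introduction.—* A feedforward neural network can approximate any continuous function on a compact set if it has one sufficiently wide hidden layer [1]. Width can be exchanged for depth, but only down to a threshold. Rectifier networks with $n$ real inputs and one output are universal at width $n+1$ and fail to be so at width $n$ [2]. Such results identify the architectures that cannot succeed, however they are trained.

A quantum counterpart of the feedforward network was proposed by Beer *et al.* [3]. Its nodes are qubits, its perceptrons are unitaries, and each layer is traced out after use. Sharma, Cerezo, Cincio, and Coles [4] called these models dissipative quantum neural networks (DQNNs). They studied in particular *global* perceptrons, which couple a whole layer to one qubit of the next, and proved that deep global perceptrons lead to barren plateaus. They also noted that only two adjacent layers need to be stored at once. Width is thus the scarce resource, and it is natural to ask what global perceptrons can express when it is limited.

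DQNNs can carry out any unitary computation, and Stinespring's theorem gives every channel if one unitary may act on all of two sufficiently large layers [3]. Reference [3] leaves open which channels remain available with more restricted perceptrons. Sutter, Popp, and Hiesmayr [5] defined channel universality for DQNNs, observed that a three-neuron network lacks it, and added ancilla layers to the architecture. To our knowledge, neither the least universal width nor the relation between width and depth has been studied.

Results for other models do not settle these questions. One ancilla suffices for any channel if later operations may depend on stored measurement outcomes [6,7], and small ancillas have also been studied with classical randomization [8]. A DQNN has no such external controller. Nearly optimal gate counts for channels are known, with lower bounds obtained by counting parameters [9]. Finally, Wolf and Cirac [10] showed that indivisible channels exist in every dimension, and that some channels are not products of channels of Kraus rank two.

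Here we determine the optimal depth, up to absolute constants, for every width and every Kraus rank. A layer with $s\ge1$ spare qubits can process of order $s4^s$ Kraus operators of a generic channel, and no more. Parameter counting would allow $(n+s)4^s$, so it gives the wrong answer for narrow networks. For $s=0$ we prove an obstruction of the Wolf–Cirac type that covers factors of Kraus rank up to $2^n$ and does not weaken as $n$ grows.

*Preliminaries.—* We use the architecture of Ref. [4]. A DQNN has layers $l=0,\dots,L$ of $n_l$ qubits, with $n_0=n_L=n$. The perceptron $V_j^l$ is an arbitrary unitary on all of layer $l-1$ and on qubit $j$ of layer $l$. The network realizes the channel $\Lambda_L\circ\dots\circ\Lambda_1$, where

$$\Lambda_l(\rho)=\mathrm{Tr}_{l-1}\big[V^l(\rho\otimes|\mathbf 0\rangle\langle\mathbf 0|_l)(V^l)^\dagger\big],\qquad V^l=V^l_{n_l}\cdots V^l_1. \tag{1}$$

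We call $L$ the *depth*, so that there are $L-1$ hidden layers. We call $w=\max_l n_l$ the *width* and write $w=n+s$. Local perceptrons are special cases of global ones, so our lower bounds also apply to them.

The *Kraus space* of a channel is the span of its Kraus operators, and the *Kraus rank* is the dimension of this space. A *Haar-random channel of Kraus rank $K$* has as Kraus operators the $K$ square blocks of a Haar-random isometry $\mathbb C^{2^n}\to\mathbb C^{K2^n}$.

Let $L(n,s,K)$ be the least $L$ such that every $n$-qubit channel of Kraus rank at most $K$ is realized with width at most $n+s$ and depth at most $L$. Layers can be padded with idle qubits, and SWAP layers can be appended. Hence the single architecture $(n,w,\dots,w,n)$ of this depth realizes all these channels. An architecture is *universal* if it realizes every channel, which corresponds to $K=4^n$. The channels of a fixed architecture form a compact set, so universality is the same as approximating every channel to every accuracy.

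*Networks with spare qubits.—* Our main result is the following. All proofs are in the Supplemental Material.

**Theorem 1.** *For all $n,s\ge1$ and $1\le K\le4^n$,*

$$\frac{K}{68\,s4^s}\;\le\;L(n,s,K)\;\le\;3+\frac{200\,K}{s4^s}. \tag{2}$$

*Moreover, for $K\le4^n/2$, a Haar-random channel of Kraus rank $K$ almost surely requires depth at least $K/(34\,s4^s)$ at width $n+s$.*

The upper bound uses the fact that a layer emits its output one qubit at a time. Each emitted qubit makes room in the old layer for more of the environment, which lets $s$ spare qubits handle of order $4^s$ Kraus operators. The old layer is nearly full only during a few steps of this process. We can therefore run about $s$ such processes in superposition, each delayed by one step relative to the previous one.

The lower bound needs more than a parameter count. A layer has $O(w4^w)$ parameters and the target has $\Theta(K4^n)$, which gives only $L=\Omega(K/(w4^s))$. We show that a network realizing a generic channel can be pruned to $2^{O(s)}$ Kraus operators per layer without changing its Kraus space. Each pruned layer is described by $O(s4^w)$ numbers, however many perceptrons it has. One consequence is that a universal network of width $n+1$ has $\Omega(n16^n)$ parameters, although the set of channels has dimension less than $16^n$.

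The exponential part of Eq. (2) persists at a fixed accuracy.

**Theorem 2.** *Let $1\le s\le n$. If an architecture of width $n+s$ and depth $L$ approximates every $n$-qubit channel to diamond distance $10^{-3}$, then $L\ge c\,4^{n-s}/n^2$, where $c>0$ is an absolute constant.*

*Networks without spare qubits.—* Equation (2) diverges at $s=0$. Networks of width $n$ can still apply any unitary and any channel of Kraus rank two, and they can have arbitrarily many parameters. Nevertheless, the divergence is real. Let $d=2^n$ and define

$$\Phi_*=\tfrac23\,\mathrm{id}+\tfrac13\,\mathcal W,\qquad \mathcal W(\rho)=\frac{\rho^T+\mathrm{Tr}[\rho]\,I}{d+1}, \tag{3}$$

where $\mathcal W$ is the symmetric version of the Werner–Holevo channel [11].

**Theorem 3.** *There is an absolute constant $\varepsilon_0>0$ such that, for every $n\ge1$, every finite composition $\mathcal N$ of $n$-qubit channels of Kraus rank at most $2^n$ satisfies*

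$$\|\mathcal N-\Phi_*\|_\diamond\ge\varepsilon_0. \tag{4}$$

*In particular, this holds for every DQNN of width $n$ and any depth.*

Informally, $\Phi_*$ applies $\mathcal W$ at most once. The Kraus rank of $\mathcal W$ is too large for one layer, so the task must be shared among several. Without a spare qubit, a later layer cannot tell whether an earlier one has already acted.

The following table collects the consequences for universality.

| Width | Least universal depth |
|---|---|
| $n$ | none |
| $n+1$ | $\Theta(4^n)$ |
| $n+s$, with $s\ge1$ | $\Theta(1+4^{n-s}/s)$ |
| $2n$ | $2$ |

For every fixed depth $L\ge3$, the least universal width is $2n-\frac12\log_2n+O(1)$.

*Conclusions.—* One spare qubit per layer is necessary and sufficient for the DQNN architecture to be channel universal, and each further qubit divides the required depth by about four. These results concern whether a perfect solution exists in the cost landscape. They complement those of Ref. [4], which concern whether training can find one.

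Several questions remain. At fixed accuracy, Theorems 1 and 2 leave a gap of order $n^2/s$. With a single hidden layer, our bounds place the least universal width between $2n-\frac12\log_2n-O(1)$ and $2n$. Our proof also gives no numerical value for $\varepsilon_0$.

---

# Supplemental Material

Section A fixes notation and proves four lemmas. Sections B, C, and D prove Theorems 1, 2, and 3.

## A. Preliminaries

**Notation.** Throughout, $d=2^n$. The operator, trace, and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_2$. We write $[A]$ for the map $\rho\mapsto A\rho A^\dagger$, and $\Psi\le\Psi'$ if $\Psi'-\Psi$ is completely positive. The normalized Choi operator is $J(\Psi)=(\mathrm{id}\otimes\Psi)(|\Omega\rangle\langle\Omega|)$, with $|\Omega\rangle=d^{-1/2}\sum_i|ii\rangle$. It satisfies $\|J(\Psi)\|_1\le\|\Psi\|_\diamond$.

**Kraus space of a layer.** Consider one step of Eq. (1), from an old layer with Hilbert space $M$ to a new layer of $m$ qubits. Write $V_j|\psi\rangle|0\rangle=\sum_{b=0,1}T_j^b|\psi\rangle|b\rangle$. The Kraus space of this step consists of the operators

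$$B_f=\sum_{\mathbf b\in\{0,1\}^m}|\mathbf b\rangle\langle f|\,T_m^{b_m}\cdots T_1^{b_1},\qquad f\in M. \tag{A1}$$

Its dimension is at most $\dim M$. The Kraus space of a composition is spanned by products of elements of the individual Kraus spaces.

**Building a layer.** Suppose that $M_0,\dots,M_m$ have dimension at most $\dim M$ and that $v_j:M_{j-1}\to\mathbb C^2\otimes M_j$ are isometries. After each $M_j$ is embedded in $M$, each $v_j$ extends to a perceptron. One layer therefore implements $v_m\cdots v_1$ and discards $M_m$. Also, the first perceptron can begin with any unitary on the old layer. With SWAP gates, one layer can thus apply a unitary, discard qubits, and append qubits in $|0\rangle$.

The first lemma is the standard sequential-generation argument [12].

**Lemma 1.** *Let $W:H\to(\mathbb C^2)^{\otimes m}\otimes E$ be an isometry. Then $W=v_m\cdots v_1$ for isometries $v_j:M_{j-1}\to\mathbb C^2\otimes M_j$, where $M_0=H$, $M_m\subseteq E$, and*

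$$\dim M_j\le\min\{2^j\dim H,\;2^{m-j}\dim E\}.$$

*Proof.* For $j\ge1$, let $M_j\subseteq(\mathbb C^2)^{\otimes(m-j)}\otimes E$ be the span of all vectors $(\langle b_1\dots b_j|\otimes I)W|\psi\rangle$. Both dimension bounds are immediate. Take $v_1=W$, and for $j\ge2$ let $v_j$ be the inclusion $M_{j-1}\subseteq\mathbb C^2\otimes M_j$. ∎

We will use two special cases.

- **(a)** One layer realizes any $m$-qubit channel of Kraus rank at most two, with no spare qubits.
- **(b)** One layer realizes any $m$-qubit channel if the old layer has at least $m$ further qubits in $|0\rangle$.

**Transcendence degree.** For a family $\mathcal F$ of complex matrices, let $\tau(\mathcal F)$ be the transcendence degree over $\mathbb Q$ of the field generated by their entries. This is a classical tool for lower bounds [13]. If the entries of $\mathcal F'$ are polynomials with rational coefficients in those of $\mathcal F$ and in $k$ further numbers, then $\tau(\mathcal F')\le\tau(\mathcal F)+k$.

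**Lemma 2.** *Let $K\le d^2$. Almost surely, the Kraus space $\mathcal K$ of a Haar-random channel of Kraus rank $K$ has dimension $K$, and all linearly independent $B_1,\dots,B_r\in\mathcal K$ satisfy*

$$\tau(B_1,\dots,B_r)\ge r(d^2-K).$$

*Proof.* Suppose that a polynomial $g$ in the entries of a $Kd\times d$ matrix vanishes on all isometries. For each isometry $W$, the polynomial $G\mapsto g(WG)$ vanishes on $U(d)$, which is Zariski dense in the $d\times d$ matrices. Every $Kd\times d$ matrix has the form $WG$, so $g=0$.

A nonzero polynomial is therefore a nonzero real-analytic function on the connected manifold of isometries, and it vanishes only on a null set. There are countably many polynomials over $\mathbb Q$. Hence the Kraus operators almost surely satisfy $\tau(A_1,\dots,A_K)=Kd^2$. In particular, they are linearly independent.

Complete $B_1,\dots,B_r$ to a basis of $\mathcal K$ using $K-r$ of the $A_i$. The other $r$ operators $A_i$ are specified by $rK$ coefficients in this basis. Thus $Kd^2\le\tau(B_1,\dots,B_r)+(K-r)d^2+rK$. ∎

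**Lemma 3.** *Let $B_1,\dots,B_r$ be linearly independent elements of the Kraus space of one layer, where the old and new layers have at most $w$ qubits each. Then*

$$\tau(B_1,\dots,B_r)\le(2\lceil\log_2r\rceil+1)\,4^w.$$

*Proof.* Write $B_i=B_{f_i}$ as in Eq. (A1), and let $q=\min\{m,\lceil\log_2r\rceil\}$. The entries of the $B_i$ are integer polynomials in the entries of the following objects:

- the $2q$ matrices $T_j^b$ with $j\le q$, each with at most $4^w$ entries;
- the $r2^{m-q}$ row vectors $\langle f_i|T_m^{b_m}\cdots T_{q+1}^{b_{q+1}}$, each with at most $2^w$ entries.

If $q=\lceil\log_2r\rceil$, then $r2^{m-q}\le2^m\le2^w$. If $q=m$, then $r2^{m-q}=r\le\dim M\le2^w$. In both cases the row vectors have at most $4^w$ entries in total. ∎

The next lemma is the pruning step. It was suggested by rank concentration under generic shifts in polynomial identity testing [14].

**Lemma 4.** *Let $\mathcal K_1,\dots,\mathcal K_L$ be complex linear spaces of matrices whose products $B_L\cdots B_1$ span a space $\mathcal K\ne0$. There are subspaces $\mathcal K_l'\subseteq\mathcal K_l$ and elements $X_l\in\mathcal K_l'$ such that:*

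1. *the products with $B_l\in\mathcal K_l'$ still span $\mathcal K$;*
2. *for each $l$, the map $\mu_l(B)=X_L\cdots X_{l+1}\,B\,X_{l-1}\cdots X_1$ is injective on $\mathcal K_l'$.*

*Proof.* Let $\mu(B_1,\dots,B_L)=B_L\cdots B_1$. Choose $x=(X_1,\dots,X_L)$ such that $\mu(x)\ne0$ and the differential $D\mu_x$ has the largest possible rank. Both conditions define nonempty Zariski-open sets, so they can be met together.

Since $\mu_l(X_l)=\mu(x)\neq0$, we can choose a complement $\mathcal K_l'$ of $\ker\mu_l$ in $\mathcal K_l$ that contains $X_l$. This gives property 2. It also gives

$$\operatorname{im}D\mu_x=\sum_l\mu_l(\mathcal K_l)=\sum_l\mu_l(\mathcal K_l'). \tag{A2}$$

By the constant rank theorem, $\mu$ maps a neighborhood of $x$ onto a submanifold $\Sigma$ whose tangent space at $\mu(x)$ is $\operatorname{im}D\mu_x$. The space $\mathcal K'=\prod_l\mathcal K_l'$ contains $x$. By Eq. (A2), the restriction of $\mu$ to $\mathcal K'$ is a submersion into $\Sigma$ at $x$. Hence $\mu(\mathcal K')$ contains a neighborhood of $\mu(x)$ in $\Sigma$.

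If a linear functional $\lambda$ vanishes on $\mu(\mathcal K')$, the polynomial $\lambda\circ\mu$ therefore vanishes on a neighborhood of $x$ in $\prod_l\mathcal K_l$. It then vanishes identically, which proves property 1. ∎

## B. Proof of Theorem 1

We prove the two inequalities in Eq. (2) separately and then treat constant depth.

### 1. Upper bound

We begin with the staggered construction described in the main text.

**Lemma 5.** *Let $\sigma\ge2$. Every $m$-qubit channel of Kraus rank at most $\sigma4^{\sigma-2}$ is realized by two consecutive steps of Eq. (1) between layers of $m+\sigma$ qubits. The input and output occupy the first $m$ qubits of their layers, and the other qubits of those two layers are in $|0\rangle$.*

*Proof.* Put $a=\sigma-2$, $D=2^m$, and $E=\mathbb C^{4^a}$. If $a\ge m$, case (b) applies, so assume $a<m$.

Label the Kraus operators $A_{t,k}$, with $0\le t<\sigma$ and $1\le k\le4^a$, adding zeros if needed. Let $F_t=\sum_kA_{t,k}^\dagger A_{t,k}$. Polar decomposition gives isometries $W_t:\mathbb C^D\to\mathbb C^D\otimes E$ with

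$$W_tF_t^{1/2}=\sum_kA_{t,k}\otimes|k\rangle.$$

Apply Lemma 1 to $W_t$ to obtain spaces $M_{t,i}$ and isometries $v_{t,i}$. Set $M_{t,i}=\mathbb C^D$ for $i\le0$ and $M_{t,i}=0$ for $i>m$.

Let $E_*$ be one further copy of $E$. After $j$ qubits have been emitted, with $0\le j\le m+\sigma$, the old layer will hold the space

$$\mathcal M_j=E_*\oplus\bigoplus_{t=0}^{\sigma-1}M_{t,\,j-t}.$$

At most $\sigma$ summands have $j-t\le0$, and each value $j-t\in\{1,\dots,m\}$ occurs at most once. Therefore

$$\dim\mathcal M_j\le4^a+\sigma D+D\sum_{i=1}^m\min\{2^i,2^{2a-i}\}=(a+3\cdot2^a)D\le2^{m+\sigma}, \tag{B1}$$

so $\mathcal M_j$ fits in the old layer.

Define the $j$-th emission $\mathcal M_{j-1}\to\mathbb C^2\otimes\mathcal M_j$ on each summand as follows, with $i=j-t$.

- On summand $t$ with $i\le0$, emit $|0\rangle$ and keep the vector.
- On summand $t$ with $1\le i\le m$, apply $v_{t,i}$.
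- On summand $t$ with $i=m+1$, emit $|1\rangle$ and move the vector from $M_{t,m}\subseteq E$ to $E_*$.
- On $E_*$, emit $|0\rangle$ and keep the vector.

Each rule is isometric. Their ranges lie in different summands, except for the last two rules, which emit different bits. Hence each emission is an isometry.

The first perceptron starts with the isometry $|\psi\rangle\mapsto\bigoplus_tF_t^{1/2}|\psi\rangle\in\mathcal M_0$. After all $m+\sigma$ emissions, the state is

$$\sum_{t,k}\Big(|0^t\rangle\otimes A_{t,k}|\psi\rangle\otimes|1\,0^{\sigma-1-t}\rangle\Big)\otimes|k\rangle_{E_*}. \tag{B2}$$

The index $k$ is discarded with the old layer.

The position of the last $1$ in the new layer determines $t$. Thus some unitary maps $|0^t\rangle|\phi\rangle|10^{\sigma-1-t}\rangle$ to $|\phi\rangle|t\rangle$ for all $t$ and $\phi$. The second step applies this unitary, passes on the first $m$ qubits, and discards $t$. The resulting channel is $\sum_{t,k}[A_{t,k}]$. ∎

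We next split a general channel into pieces of small Kraus rank. This adapts the successive measurements of Refs. [6,7], with one flag qubit in place of the measurement record.

Divide the Kraus operators $A_1,\dots,A_K$ into $q=\lceil K/g\rceil$ groups $G_1,\dots,G_q$ of size at most $g$. Define

$$R_t=\Big(\sum_{u>t}\sum_{i\in G_u}A_i^\dagger A_i\Big)^{1/2},$$

so that $R_0=I$ and $R_q=0$. Since $R_{t-1}^2=R_t^2+\sum_{i\in G_t}A_i^\dagger A_i$, polar decomposition gives operators $C_t$ and $\tilde A_i$, for $i\in G_t$, with

$$C_tR_{t-1}=R_t,\qquad\tilde A_iR_{t-1}=A_i,\qquad C_t^\dagger C_t+\sum_{i\in G_t}\tilde A_i^\dagger\tilde A_i=I.$$

Let $\Psi_t$ be the $(n+1)$-qubit channel with Kraus operators

$$C_t\otimes|0\rangle\langle0|+I\otimes|1\rangle\langle1|\qquad\text{and}\qquad\tilde A_i\otimes|1\rangle\langle0|\quad(i\in G_t).$$

Its Kraus rank is at most $g+1$. By induction on $t$,

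$$\Psi_t\circ\dots\circ\Psi_1(\rho\otimes|0\rangle\langle0|)=R_t\rho R_t\otimes|0\rangle\langle0|+\sum_{u\le t}\sum_{i\in G_u}A_i\rho A_i^\dagger\otimes|1\rangle\langle1|. \tag{B3}$$

At $t=q$, discarding the flag gives the target channel.

*Case $s\le3$.* Take $g=1$ and use case (a) for each $\Psi_t$. One further layer appends the flag and another discards it. The depth is $K+2\le2+192K/(s4^s)$.

*Case $s\ge4$.* Take $g=(s-1)4^{s-3}-1$, and use Lemma 5 with $m=n+1$ and $\sigma=s-1$. We have

$$\frac{g}{s4^s}\ge\frac3{256}-\frac1{1024}>\frac1{100}.$$

One layer appends the spare qubits, and the final step passes on only the $n$ data qubits. The depth is $1+2\lceil K/g\rceil\le3+200K/(s4^s)$.

### 2. Lower bound

Let $K\le d^2/2$, and fix a channel whose Kraus space $\mathcal K$ satisfies the conclusion of Lemma 2. Suppose that a DQNN of width at most $w=n+s$ and depth $L$ realizes it. Apply Lemma 4 to the Kraus spaces of its layers. Choose a basis $\mathcal B_l$ of each $\mathcal K'_l$, and put $r_l=|\mathcal B_l|$ and $p_l=\lceil\log_2r_l\rceil$.

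*A single layer.* By property 2, the $r_l$ matrices $\mu_l(B)$ with $B\in\mathcal B_l$ are linearly independent elements of $\mathcal K$. They are built from $\mathcal B_l$ and the two matrices $X_L\cdots X_{l+1}$ and $X_{l-1}\cdots X_1$. These two matrices have at most $2d2^w\le4^w$ entries in total. Lemmas 2 and 3 give

$$\tfrac12r_ld^2\le\tau(\mathcal B_l)+4^w\le(2p_l+2)4^w. \tag{B4}$$

Since $r_l>2^{p_l-1}$ and $4^w=4^sd^2$, it follows that $2^{p_l}/(p_l+1)<2^{2s+3}$. The left side is nondecreasing in $p_l$. The inequality fails at $p_l=8s+1$, because $2^{6s-2}\ge8s+2$. Hence $p_l\le8s$, and Lemma 3 yields

$$\tau(\mathcal B_l)\le(16s+1)4^w\le17s\,4^w. \tag{B5}$$

*All layers.* By property 1, we can choose a basis of $\mathcal K$ consisting of products of elements of $\mathcal B_L,\dots,\mathcal B_1$. Applying Lemma 2 to this basis gives

$$\tfrac12Kd^2\le\sum_{l=1}^L\tau(\mathcal B_l)\le17s\,L\,4^sd^2.$$

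Thus $L\ge K/(34\,s4^s)$, which proves the statement about Haar-random channels.

For $K>d^2/2$, apply this bound to a channel of Kraus rank $d^2/2\ge K/2$. This completes the proof of Theorem 1. ∎

### 3. Constant depth

One layer that appends $n$ qubits, followed by case (b), is universal with width $2n$ and depth $2$. Depth $1$ is impossible, since it gives Kraus rank at most $d$.

One layer that appends $s$ qubits, followed by Lemma 5 with $m=n$ and $\sigma=s$, is universal with depth $3$ whenever $s4^{s-2}\ge4^n$. This holds for $s=\lceil n-\frac12\log_2n\rceil+3$. Conversely, Theorem 1 requires $68L\,s4^s\ge4^n$. For fixed $L$, this gives $s\ge n-\frac12\log_2n-O(1)$.

## C. Proof of Theorem 2

We use the standard comparison between a packing of the targets and a covering of the networks.

### 1. Many well-separated channels

Let $D=4^n$. Consider the $N=D^2-D$ Pauli strings $P$ on $2n$ qubits that act nontrivially on the last $n$. For $x\in\{\pm1\}^N$, put $H_x=D^{-1}\sum_Px_PP$.

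Every unit vector $v$ satisfies $\sum_P\langle v|P|v\rangle^2\le D$. For uniformly random $x$, Hoeffding's inequality therefore gives

$$\Pr\big[|\langle v|H_x|v\rangle|>4\big]\le2e^{-8D}.$$

The unit sphere has a $\frac14$-net with at most $9^{2D}$ points, and $\|H_x\|$ is at most twice the maximum of $|\langle v|H_x|v\rangle|$ on this net. Hence $\|H_x\|\le8$ for at least half of all $x$. For these $x$, the operator $J_x=(I+H_x/8)/D$ is positive semidefinite and has a maximally mixed first marginal. It is therefore the Choi state of a channel.

A Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of the cube. We can thus choose at least $e^{N/8}/2$ such vectors at pairwise distance greater than $N/4$. Any two of them satisfy

$$\|J_x-J_y\|_1\ge\frac{\|H_x-H_y\|_2^2}{8D\,\|H_x-H_y\|}\ge\frac{N}{128D^2}\ge\frac3{512}>4\cdot10^{-3}. \tag{C1}$$

### 2. Few distinguishable networks

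There are at most $wL$ perceptrons, each on at most $w+1$ qubits. Let $\eta=10^{-3}/(2wL)$. Each unitary group involved has an $\eta$-net in operator norm with at most $(3/\eta)^{8\cdot4^w}$ points. Rounding all perceptrons to these nets changes the channel by at most $10^{-3}$ in diamond norm.

By Eq. (C1), different targets lead to different rounded networks. Therefore

$$8wL\,4^w\ln(6000\,wL)\ge N/8-\ln2=\Omega(16^n).$$

If $L\ge4^n$, there is nothing to prove. Otherwise, $w\le2n$ and the logarithm is $O(n)$, so $L=\Omega(4^{n-s}/n^2)$. ∎

## D. Proof of Theorem 3

Call a finite composition of channels on $\mathbb C^d$, each of Kraus rank at most $d$, a *narrow product*. After padding every layer to $n$ qubits, a DQNN of width $n$ is a narrow product by Eq. (A1). We prove a uniform gap for all large $n$, and then a positive gap for each fixed $n$.

Let $G_i$, for $i\ge1$, be an orthonormal basis of the complex symmetric $d\times d$ matrices. Then $\Phi_*$ has Kraus operators

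$$A_0=\sqrt{\tfrac23}\,I,\qquad A_i=\sqrt{\tfrac{2}{3(d+1)}}\,G_i. \tag{D1}$$

Its Kraus space is the space of symmetric matrices, of dimension $d(d+1)/2>d$. The state $J(\mathcal W)$ is maximally mixed on the symmetric subspace.

We use the following standard facts. Two channels at diamond distance $\varepsilon$ have Stinespring isometries at operator distance at most $\sqrt\varepsilon$ on a sufficiently large common environment [15]. One of the two can be prescribed, since dilations on a common environment differ by a unitary on it. If $V$ is a Stinespring isometry of $\mathcal N$, then [16]:

- every operator in a Kraus representation of $\mathcal N$ equals $(I\otimes\langle f|)V$ for some $\|f\|\le1$;
- every $\Psi$ with $0\le\Psi\le\mathcal N$ has the form $\rho\mapsto\mathrm{Tr}_E[(I\otimes Q)V\rho V^\dagger]$ for some $0\le Q\le I$.

**Lemma 6.** *Any channels $\mathcal S,\mathcal P$ on $\mathbb C^d$ have Kraus representations containing operators $S_0,P_0$ with*

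$$1\ge\gamma:=\mathrm{Tr}[S_0P_0]/d\ge\langle\Omega|J(\mathcal S\circ\mathcal P)|\Omega\rangle.$$

*Proof.* Let $\Gamma_{ij}=\mathrm{Tr}[S_iP_j]/d$. Since $\sum_i\|S_i\|_2^2=\sum_j\|P_j\|_2^2=d$, the matrix $\Gamma$ is a product of two matrices of Hilbert–Schmidt norm one. Thus $\|\Gamma\|_1\le1$, and

$$\langle\Omega|J(\mathcal S\circ\mathcal P)|\Omega\rangle=\|\Gamma\|_2^2\le\|\Gamma\|\le1.$$

Unitary changes of the two Kraus representations make $\Gamma_{00}=\|\Gamma\|$. ∎

### 1. Large $n$

Let $\varepsilon=\|\mathcal N-\Phi_*\|_\diamond$ and $\delta=\sqrt\varepsilon+d^{-1/2}$. All implied constants below are absolute. Errors are measured in diamond norm for maps, in trace norm for Choi operators, and in operator norm for Kraus operators.

**Lemma 7.** *There is an absolute constant $c\ge1$ such that the following holds whenever $\delta$ is below an absolute constant. If $\mathcal N=\mathcal S\circ\mathcal P$ for channels on $\mathbb C^d$, then at least one of these statements is true:*

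- **(A)** *$J(\mathcal P)$ is within $c\sqrt\delta$ of a positive operator of rank at most one;*
- **(B)** *$J(\Phi_*)$ is within $c\sqrt\delta$ of $J([G]\circ\mathcal P)$ for some $G$ with $\|G\|\le2$.*

*Proof.* Choose a Stinespring isometry of $\mathcal N$ within $\sqrt\varepsilon$ of $\sum_{i\ge0}A_i\otimes|i\rangle$. If $\sum_i|f_i|^2\le1$, then $\|\sum_{i\ge1}f_iA_i\|\le d^{-1/2}$. Hence every operator in a Kraus representation of $\mathcal N$ is within $O(\delta)$ of a multiple of $I$.

The same estimate bounds the cross terms $Q_{0i}$ and $Q_{i0}$ in the representation of any $\Psi$ with $0\le\Psi\le\mathcal N$. Therefore

$$\Psi=\alpha\,\mathrm{id}+\Psi'+O(\delta),\qquad0\le\alpha\le1,\quad0\le\Psi'\le\mathcal W. \tag{D2}$$

*Step 1: factorization.* Take $S_0,P_0$ from Lemma 6. Then $\gamma\ge\frac23-\varepsilon\ge\frac12$ and $S_0P_0=\gamma I+O(\delta)$. The square matrices $S_0$ and $P_0$ are thus invertible, and $\|S_0^{-1}\|=\|P_0(S_0P_0)^{-1}\|=O(1)$. We can write

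$$\mathcal N=(\mathcal S\circ[P_0])\circ[(S_0P_0)^{-1}]\circ([S_0]\circ\mathcal P).$$

Both outer factors are dominated by $\mathcal N$. By Eq. (D2),

$$\mathcal S\circ[P_0]=\alpha\,\mathrm{id}+\mathcal S'+O(\delta),\qquad[S_0]\circ\mathcal P=\beta\,\mathrm{id}+\mathcal P'+O(\delta), \tag{D3}$$

with $\alpha,\beta\in[0,1]$ and $0\le\mathcal S',\mathcal P'\le\mathcal W$. The middle factor is $\gamma^{-2}\mathrm{id}+O(\delta)$. It follows that

$$\gamma^2\Phi_*=\alpha\beta\,\mathrm{id}+\alpha\mathcal P'+\beta\mathcal S'+\mathcal S'\circ\mathcal P'+O(\delta). \tag{D4}$$

*Step 2: the term $\mathcal S'\circ\mathcal P'$ has small weight.* Let $\mathbb F$ be the swap operator and $\theta$ the transposition map. For any $\Psi$ we have $\mathrm{Tr}[\mathbb FJ(\Psi)]=\operatorname{tr}(\theta\circ\Psi)/d$, where $\operatorname{tr}$ is the trace of a linear map on the space of matrices.

The Hilbert–Schmidt norm of $\Psi$ as such a linear map is $d\|J(\Psi)\|_2$. For $0\le\Psi\le\mathcal W$, this is at most $d\|J(\mathcal W)\|_2\le\sqrt2$. Since $\theta$ is unitary on the space of matrices, the Cauchy–Schwarz inequality gives

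$$\big|\mathrm{Tr}[\mathbb FJ(\mathcal S'\circ\mathcal P')]\big|\le2/d.$$

The Choi operators of $\Phi_*$, $\mathrm{id}$, $\mathcal P'$, and $\mathcal S'$ are supported on the symmetric subspace. Testing Eq. (D4) against $I-\mathbb F$ therefore yields

$$\mathrm{Tr}J(\mathcal S'\circ\mathcal P')=\mathrm{Tr}[YX]/d=O(\delta), \tag{D5}$$

where $X=\mathcal P'(I)$ and $Y=\mathcal S'^\dagger(I)$. We have $0\le X,Y\le I$, because $\mathcal W$ is unital and trace preserving.

*Step 3: one of $\mathcal P'$ and $\mathcal S'$ has small weight.* By Eq. (D5), the term $\mathcal S'\circ\mathcal P'$ can be dropped from the Choi form of Eq. (D4). Taking the expectation in $|\Omega\rangle$, and using $\|J(\mathcal W)\|\le2/d^2$, gives $\alpha\beta=\frac23\gamma^2+O(\delta)$. Subtracting the identity terms leaves

$$\tfrac13\gamma^2J(\mathcal W)=\alpha J(\mathcal P')+\beta J(\mathcal S')+O(\delta). \tag{D6}$$

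We test this against $X^T\otimes Y$, using $\mathrm{Tr}[(X^T\otimes Y)J(\Psi)]=\mathrm{Tr}[Y\Psi(X)]/d$. The three terms satisfy

$$\mathrm{Tr}[Y\mathcal W(X)]\ge\frac{\mathrm{Tr}X\,\mathrm{Tr}Y}{d+1},\qquad\mathrm{Tr}[Y\mathcal P'(X)]\le\mathrm{Tr}[YX],\qquad\mathrm{Tr}[Y\mathcal S'(X)]\le\mathrm{Tr}[YX].$$

The second bound uses $X\le I$ and the third uses $Y\le I$. Together with Eq. (D5), they give

$$\mathrm{Tr}J(\mathcal P')\cdot\mathrm{Tr}J(\mathcal S')=\frac{\mathrm{Tr}X\,\mathrm{Tr}Y}{d^2}=O(\delta).$$

If $\mathrm{Tr}J(\mathcal P')=O(\sqrt\delta)$, then Eq. (D3) gives $J(\mathcal P)=\beta J([S_0^{-1}])+O(\sqrt\delta)$. This is (A).

Otherwise, $\mathrm{Tr}J(\mathcal S')=O(\sqrt\delta)$. Equations (D3)–(D5) then give $\gamma^2J(\Phi_*)=\alpha J([S_0]\circ\mathcal P)+O(\sqrt\delta)$. This is (B), with $G=\sqrt\alpha\,S_0/\gamma$. ∎

Now let $\mathcal N=\Lambda_L\circ\dots\circ\Lambda_1$ be a narrow product with $\delta$ small, and put $\mathcal P_l=\Lambda_l\circ\dots\circ\Lambda_1$. Each $\mathcal P_l$ satisfies (A) or (B). The empty product $\mathcal P_0=\mathrm{id}$ satisfies (A), and $\mathcal P_L=\mathcal N$ satisfies (B) with $G=I$. Hence, for some $l$, the channel $\mathcal P_{l-1}$ satisfies (A) and $\mathcal P_l$ satisfies (B).

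The map $[G]\circ\Lambda_l$ has Kraus rank at most $d$ and diamond norm at most $4$. Thus $J(\Phi_*)$ is within $5c\sqrt\delta$ of a positive operator of rank at most $d$. On the other hand, $J(\Phi_*)\ge J(\mathcal W)/3$, so its weight outside any $d$-dimensional subspace is at least

$$\frac13\Big(1-\frac2{d+1}\Big)\ge\frac19.$$

This is a contradiction for small $\delta$. There is therefore an absolute constant $\delta_0>0$ such that $\delta\ge\delta_0$ for every narrow product. For $d\ge4/\delta_0^2$, we obtain $\varepsilon\ge\delta_0^2/4$.

### 2. Fixed $n$

We first show that $\Phi_*$ is indivisible in the sense of Ref. [10]. For $n=1$, this is also covered by the classification of qubit channels given there.

**Lemma 8.** *If $\Phi_*=\mathcal S\circ\mathcal P$ for channels on $\mathbb C^d$, then $\mathcal S$ or $\mathcal P$ is unitary.*

*Proof.* Lemma 6 gives $\gamma\ge2/3$. By Eq. (D1), the traceless part of $S_0P_0$ has Hilbert–Schmidt norm at most $\sqrt{2/(3(d+1))}<2/3$. Hence the symmetric matrix $S_0P_0$ is invertible, and we can write $S_0P_0=ZZ^T$.

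Let $\mathcal K_{\mathcal S}$ and $\mathcal K_{\mathcal P}$ be the two Kraus spaces, and put

$$\mathcal A=Z^{-1}\mathcal K_{\mathcal S}P_0Z^{-T},\qquad\mathcal B=Z^{-1}S_0\mathcal K_{\mathcal P}Z^{-T}.$$

Both spaces contain $I$. Since $P_0Z^{-T}Z^{-1}S_0=I$, the products $AB$ with $A\in\mathcal A$ and $B\in\mathcal B$ span exactly the symmetric matrices. In particular, $A$, $B$, and $AB$ are all symmetric, so $AB=BA$.

The algebras $\mathfrak A$ and $\mathfrak B$ generated by $\mathcal A$ and $\mathcal B$ therefore commute, are closed under transposition, and together generate all $d\times d$ matrices. The radical of either algebra generates a nilpotent ideal of the full matrix algebra, so it is zero. The center of either algebra commutes with all matrices, so it consists of scalars. Thus both are isomorphic to full matrix algebras. It follows that $\mathfrak A\otimes\mathfrak B$ is simple and that the multiplication map on it is injective.

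Suppose that neither channel is unitary. Then neither algebra consists of scalars, so neither is commutative. Commutators of generators give nonzero antisymmetric elements $a\in\mathfrak A$ and $b\in\mathfrak B$. The product $ab$ is symmetric. By injectivity, it is not in the span of products of a symmetric element of $\mathfrak A$ with a symmetric element of $\mathfrak B$. This contradicts the fact that the products $AB$ span all symmetric matrices. ∎

Let $u(\Psi)=\|J(\Psi)\|$. This function is continuous and is unchanged by composition with unitary channels. It equals $1$ on a channel exactly when that channel is unitary. Fix $\eta$ with $u(\Phi_*)<\eta<1$.

Suppose that a sequence of narrow products converges to $\Phi_*$. In each sufficiently late product, single out the first factor after which the partial product has $u\le\eta$. Passing to a convergent subsequence gives

$$\Phi_*=\mathcal S\circ\Lambda\circ\mathcal P,\qquad u(\mathcal P)\ge\eta\ge u(\Lambda\circ\mathcal P),$$

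where $\Lambda$ has Kraus rank at most $d$.

The channel $\Lambda\circ\mathcal P$ is not unitary, so $\mathcal S$ is unitary by Lemma 8. The channel $\mathcal S\circ\Lambda$ is not unitary either, since otherwise $u(\Phi_*)=u(\mathcal P)\ge\eta$. By Lemma 8 again, $\mathcal P$ is unitary. Then $\Phi_*$ has Kraus rank at most $d$, a contradiction.

Hence the narrow products are at positive distance from $\Phi_*$ for each $n$. Taking $\varepsilon_0$ to be the minimum of $\delta_0^2/4$ and the finitely many distances with $d<4/\delta_0^2$ proves Theorem 3. ∎
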